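# On the Sample Complexity of Bandit Multiple Testing Below the Contamination Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

If one arm is pulled per round and an $\varepsilon$ fraction of rounds is contaminated, no budget suffices to discover effects of size $\Delta\le\varepsilon/2$ reliably. We study this regime when up to $b$ arms may be pulled in a round. Rewards are bounded, at least $m$ of the $K$ arms have effect at least $\Delta$, and contaminated rounds follow an arbitrary fixed law that does not depend on which arms are pulled. The goal is false discovery rate at most $\delta$ and true positive rate at least $1-\delta$.

Our main result fixes $\varepsilon,\Delta,\delta,b$. It assumes that the clean covariance has bounded norm and that $b$ and $\delta m$ exceed a constant of size $\exp(O(\Delta^{-2}))$. The minimax number of pulls then has order $K+K^2/m^2$, up to a factor $\log^3(K/m)$ on the second term. Every non-adaptive design needs order $K^2/m$, so the gain from adaptive sampling can be polynomial.

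For independent arms we also find the optimal cost per arm, $(\Delta^{-2}+\varepsilon^2b^{-1}\Delta^{-4})\log(1/\delta)$, up to absolute constants. This holds for $b\gtrsim\varepsilon/\Delta$ and $\delta m\gtrsim\varepsilon^2/\Delta^2$, after a one-time cost that depends on $K$ only through $K/m$.

## 1 Introduction

Suppose that a laboratory screens $K$ compounds and wants a list that contains most of the active ones and few of the others. Bandit multiple testing spends the measurement budget adaptively while controlling the false discovery rate (FDR) (Jamieson and Jain 2018; Xu, Wang, and Ramdas 2021). Zhou and Liu (2026) let each round be corrupted with probability $\varepsilon$. Their guarantees for $\sigma$-sub-Gaussian arms require effects above $14\sigma\sqrt\varepsilon$. Some condition of this kind is necessary in their model, because the outliers can cancel an effect of order $\varepsilon$. We call this the contamination barrier.

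In that model the corruption coin belongs to the round. A round may represent a plate, a patient or one agent's report, and so it can carry several measurements. To hide many effects, the adversary must then shift many arms in the same few rounds, which makes those arms correlated. We ask how many pulls it takes to turn these correlations into discoveries.

### 1.1 Problem Statement

Each round has a reward vector in $[-1,1]^K$, drawn independently from the Huber (1964) mixture

$$\tilde{\mathbb P}=(1-\varepsilon)\mathbb P+\varepsilon\mathbb Q. \tag{1}$$

The clean law $\mathbb P$ has mean $\mu$. The law $\mathbb Q$ is unknown and arbitrary, and it may depend on $\mathbb P$ and on the algorithm.

In each round the player uses the past to choose a set $A$ of at most $b$ arms, sees those coordinates, and pays $|A|$ pulls. For $b=1$ this is the observation model of Zhou and Liu. After $t$ pulls the player reports a set $\mathcal S_t$ based on the completed rounds. The nulls are $\mathcal H_0=\{i:\mu_i\le0\}$. Throughout,

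$$0<\Delta\le\varepsilon/2,\qquad \varepsilon\le1/7,\qquad 0<\delta\le1/6,\qquad 1\le m\le K/2,\qquad L:=\varepsilon/\Delta\ge 2 .$$

The letters $c,C$ denote positive absolute constants. We consider two classes of instances.

**Assumption 1.** $\mathrm{Cov}(\mathbb P)\preceq\kappa I$ for a known $\kappa\ge1$.

**Assumption 2.** $\mathbb P$ is a product measure. This implies Assumption 1.

**Definition 1 (FDR-$\delta$).** An algorithm is FDR-$\delta$ if $\mathbb E\big[|\mathcal S_t\cap\mathcal H_0|/(|\mathcal S_t|\vee1)\big]\le\delta$ for all $t$ and all instances in the class.

**Definition 2 (TPR-$\delta,T$).** An algorithm is TPR-$\delta,T$ if $\mathbb E|\mathcal S_t\cap\mathcal G|\ge(1-\delta)|\mathcal G|$ for all $t\ge T$, all instances in the class, and all $\mathcal G\subseteq\{i:\mu_i\ge\Delta\}$ with $|\mathcal G|\ge m$.

When every positive arm has mean at least $\Delta$, taking $\mathcal G$ to be all of them gives the usual true positive rate (TPR).

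**Definition 3 (Sample Complexity).** $T^*$ is the least $T$ for which some algorithm, given the parameters, is FDR-$\delta$ and TPR-$\delta,T$. We write $T^*_{\rm na}$ for the same quantity when the pulled sets must be chosen independently of the rewards.

Our contributions are the following.

- Under Assumption 1, with $\varepsilon,\Delta,\delta,\kappa,b$ fixed and $b,\delta m$ above a constant, $T^*$ has order $K+K^2/m^2$ up to logarithms on the second term (Theorem 8). The exponent is 2 however far $\Delta$ lies below the barrier.
- In the same setting $T^*_{\rm na}\gtrsim K^2/m$. At $m=\sqrt K$, adaptive sampling needs $O(K\log^3K)$ pulls and non-adaptive sampling needs $\Omega(K^{3/2})$.
- Under Assumption 2, with $b\ge CL$ and $\delta m\ge CL^2$, we determine the cost per arm in all of $\varepsilon,\Delta,\delta,b$, apart from a one-time cost (Theorem 10).

### 1.2 Related Work

**Bandit Multiple Testing.** Without contamination, Jamieson and Jain (2018) obtain about $K\Delta^{-2}$ pulls, matching a lower bound of Castro (2014). Their gain over uniform sampling is a factor $\log(K/m)$. Xu, Wang, and Ramdas (2021) allow several arms per round and control the FDR by applying the e-BH procedure to one e-process per arm. Lin et al. (2026) give general sample bounds for such e-processes under single pulls.

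Test supermartingales built from each arm's own rewards cannot cross the barrier, whatever $b$ is. On the instances of Appendix B, every arm taken alone has exactly a null distribution. Our final screening step follows Haupt, Castro, and Nowak (2011) and Malloy and Nowak (2014).

**Robust Statistics.** The principle that bias leaves a trace in the covariance underlies high-dimensional robust estimation (Diakonikolas et al. 2019; Balakrishnan et al. 2017). Dimension-free error bounds (Chen, Gao, and Ren 2018) already imply that many weak effects can be found when all $K$ coordinates are observed. Our question is the cost when only a few are observed. Hu and Reingold (2021) treat missing coordinates chosen by an adversary, and Qiao and Valiant (2018) treat corrupted batches of replicates. Neither lets the learner choose the coordinates.

**Borrowed Techniques.** Correcting one measurement by others is the idea behind control genes (Gagnon-Bartsch and Speed 2012) and synthetic controls (Abadie, Diamond, and Hainmueller 2010). Those methods need known controls, which we do not have. Lemma 3 uses a Lasso representer, as in Chernozhukov, Newey, and Singh (2022). Lemma 4 is an energy increment argument in the style of Lovász and Szegedy (2007). We also use Maurey's sampling argument (Pisier 1981) and sample compression (Littlestone and Warmuth 1986).

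Proposition 6 and the impossibility part of Theorem 10 are supporting tools. They adapt familiar moment arguments (Tian, Kong, and Valiant 2017; Bogdanov et al. 2016).

## 2 Algorithm

The algorithm first estimates the clean means on a small random seed set. It uses these estimates to learn a weight for each round that removes the bias from almost every arm, including arms it has never pulled. It then screens the weighted rewards. Set

$$\gamma=\Delta/32,\qquad \Lambda=\varepsilon/\gamma=32L,\qquad \eta=\delta/8,\qquad \alpha=\eta m/K .$$

We write $X$ for a reward vector and $\tilde{\mathbb E}$ for expectation under (1). We add a coordinate $X_0\equiv1$, which is free to observe.

### 2.1 Sentinel Arms

For $J\subseteq[K]$ and $a\in\mathbb R^{J\cup\{0\}}$, regard $\langle a,X\rangle$ as the weight of the round. We call the arms that it uses sentinels. The remaining bias of arm $i\in[K]$ is

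$$\mathrm{err}_i(a)=\big|\tilde{\mathbb E}[\langle a,X\rangle X_i]-\mu_i\big| .$$

**Lemma 3 (Sentinels).** *For all $\mathbb P,\mathbb Q,J$ there is an $a$ with $\|a\|_1\le\Lambda$, $\tilde{\mathbb E}\langle a,X\rangle^2\le7/6$, and $\mathrm{err}_j(a)\le\gamma$ for every $j\in J$.*

A linear form can be evaluated with few pulls. Draw $j_1,\dots,j_h$ independently with probabilities $|a_j|/\|a\|_1$, and put

$$Z_h(a)=\frac{\|a\|_1}{h}\sum_{s=1}^h\mathrm{sgn}(a_{j_s})X_{j_s},\qquad Z_h(0)=0. \tag{2}$$

Given $X$, this has mean $\langle a,X\rangle$ and variance at most $\|a\|_1^2/h$.

### 2.2 Calibration

Let $|J|=N$ and $M=(\tilde{\mathbb E}[X_jX_{j'}])_{j,j'\in J\cup\{0\}}$. We estimate $M$ by pulling all pairs. Let $\hat M$ be a matrix nearest to the estimate in maximum norm among positive semidefinite matrices with diagonal at most 1. By Hoeffding's inequality,

$$CN^2\zeta^{-2}\log(N/\eta)\ \text{ pulls give }\ \|\hat M-M\|_{\max}\le\zeta \tag{3}$$

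with probability at least $1-\eta$.

No individual mean is identifiable to accuracy $\gamma$ in general, so we ask for accuracy on average.

**Definition 4 (Accuracy).** For an integer $r\le N$, let $\|v\|_{(r)}=\max\{\|v\|_1,\,r\|v\|_\infty\}$. A vector $\theta\in\mathbb R^J$ is $r$-accurate if $\langle v,\mu-\theta\rangle\le\gamma$ for all $v\in\mathbb R^J$ with $\|v\|_{(r)}\le1$.

A linear form spread over many arms is almost constant in clean rounds, so a median recovers its clean mean. The difficulty is that there are about $N^r$ forms to check. The next lemma shows that $N$ well-chosen forms are enough. It replaces each arm by a spread-out proxy. A single proxy may approximate its arm poorly, but the errors cancel in every average over $r$ arms.

**Lemma 4 (Proxies).** *Let $G$ be a positive semidefinite $J\times J$ matrix with diagonal at most 1, and let $n\ge1$ be an integer. There are vectors $u_j\in\mathbb R^J$, $j\in J$, with $\|u_j\|_{(r)}\le2^{n-1}$ and the following property. Whenever $\|v\|_{(r)}\le1$, the vector $z=v-\sum_jv_ju_j$ satisfies $z^\top Gz\le2/n$.*

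**Proxy-based Calibration.** Set

$$n=\lceil2/\gamma^2\rceil,\qquad h=\lceil64\cdot4^n/\gamma^2\rceil,\qquad r=\lceil\kappa h\rceil,\qquad \zeta=\gamma^24^{-n}/2. \tag{4}$$

Apply Lemma 4 to the $J\times J$ block of $\hat M$. For each $j\in J$, let $y_j$ be the median of $Z_h(u_j)$ over $\lceil C\log(N/\eta)\rceil$ fresh rounds. Return

$$\theta_j=y_j+\hat M_{0j}-\sum_{i\in J}(u_j)_i\hat M_{0i}. \tag{5}$$

**Proposition 5.** *Suppose that Assumption 1 holds, $b\ge h$, and $\|\hat M-M\|_{\max}\le\zeta$. Then (5) is $r$-accurate with probability at least $1-\eta$, and it uses at most $CNh\log(N/\eta)$ further pulls.*

**Moment-based Calibration.** For independent arms, much smaller rounds suffice at a higher one-time cost. With this method we take $r=\lceil392\Lambda^2\rceil$ and $\zeta=\gamma^2$.

**Proposition 6.** *Suppose that Assumption 2 holds and $b\ge\lceil77\Lambda\rceil$. Then $(N/(\eta\Delta))^{CL}$ pulls suffice to find a vector that is $r$-accurate with probability at least $1-\eta$.*

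### 2.3 Sampling Strategy

Put

$$k=\lceil\Lambda^2/\gamma^2\rceil,\qquad b_1=\min\{\lfloor b/2\rfloor,\lceil\Lambda^2\rceil\},\qquad V=3+\Lambda^2/b_1 .$$

Let $N=\min\{K,N_0\}$, where $N_0$ is the least positive integer with

$$\alpha N_0\ge\max\{16r,\ 32k\log(2N_0+2)+32\log(1/\eta)\}. \tag{6}$$

Thus $N\le C\alpha^{-1}(r+k\log(k/\alpha))$.

> **Algorithm 1: Bandit multiple testing with sentinel arms.**
>
> **Input:** $\varepsilon,\Delta,\delta,m,b$, and a calibration method with its $r$ and $\zeta$.
>
> 1. Draw a uniformly random set $J$ of $N$ arms. Compute $\hat M$, and then $\theta$.
> 2. Let $\hat a$ minimize $\sum_{j\in J}\big(|(\hat Ma)_j-\theta_j|-3\gamma\big)_+$ subject to $\|a\|_1\le\Lambda$ and $a^\top\hat Ma\le2$.
> 3. Make all arms active. **For** $s=1,\dots,\lceil\log_2(2K/m)\rceil$:
>    - Pull the active arms in groups of at most $b_1$, each together with the sentinels of a fresh draw of $Z_{b_1}(\hat a)$. Give arm $i$ the score $Z_{b_1}(\hat a)X_i$.
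>    - Repeat until each active arm has $\lceil CV\Delta^{-2}\log(4^s/\eta)\rceil$ new scores. Discard the arms whose median-of-means estimate is below $\Delta/2$.
>    - **If** at least $K2^{-s}$ arms are active, **return** them.
> 4. **Return** $\emptyset$.

The report $\mathcal S_t$ is empty until the algorithm returns, and equals the returned set afterwards. The FDR guarantee below therefore holds at stopping times too.

**Proposition 7.** *Use either calibration method under its assumptions, and suppose that $2r\le\eta m$. Then Step 3 makes at most*

$$CK\Delta^{-2}(1+L^2/b)\log(1/\delta)$$

*pulls. Algorithm 1 is FDR-$\delta$ and TPR-$\delta,T$, where $T$ is this bound plus the cost of Step 1.*

The proofs for this section are in Appendix A. With proxy-based calibration, every optimization problem in the algorithm is convex.

## 3 Theoretical Guarantees

**Theorem 8 (Dependence on $K$ and $m$).** *There is a number $B\le\exp(C/\Delta^2)$, depending only on $\Delta$, for which the following holds under Assumption 1. If $b\ge B$ and $\delta m\ge\kappa B$, then*

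$$T^*\le\frac{CK}{\Delta^2}\log\frac1\delta+C_{\Delta,\kappa}\Big(\frac K{\delta m}\Big)^2\log^3\frac K{\delta m},$$

*where $C_{\Delta,\kappa}$ depends only on $\Delta$ and $\kappa$. Conversely, for all $b$ and $m$, and even under Assumption 2,*

$$T^*\ge c\Big(\frac K{\Delta^2}\log\frac1\delta+\frac{K^2}{bm^2}\Big),\qquad T^*_{\rm na}\ge\frac{cK^2}{bm}\log\frac1\delta .$$

**Remark 9.** Fix $\varepsilon,\Delta,\delta,\kappa$ and $b\ge B$. Theorem 8 locates a transition at $m\approx\sqrt K$.

- For $m\gg\sqrt K\log^{3/2}K$, the cost is within an absolute constant of the cost without contamination, although single pulls cannot solve the problem at all.
- For $\kappa B/\delta\le m\ll\sqrt K$, the cost is, up to logarithms, the time needed to place two positive arms in one round by chance.

The constant $B$ is very large. The next theorem covers every feasible round size, up to a constant factor.

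**Theorem 10 (Cost per Arm).** *Let Assumption 2 hold, and put*

$$\Psi=\Big(\frac1{\Delta^2}+\frac{\varepsilon^2}{b\Delta^4}\Big)\log\frac1\delta .$$

*If $b\ge CL$ and $\delta m\ge CL^2$, then*

$$cK\Psi\le T^*\le CK\Psi+\Big(\frac K{\delta m\Delta}\Big)^{CL}.$$

*If $b\le L^2$, then $T^*_{\rm na}\ge c(K/m)K\Psi$. If $b\le L$ or $\delta m\le L^2/2$, then $T^*=\infty$.*

**Remark 11.** The two bounds on $T^*$ agree up to an absolute constant once $K\Psi$ exceeds the one-time cost. For fixed $\varepsilon,\Delta,\delta$, this happens when $K$ is large and $m\ge K^{1-c/L}$. In that range contamination multiplies the optimal cost by order $1+\varepsilon^2/(b\Delta^2)$.

Both theorems are proved in Appendix B.

## 4 Extensions

### 4.1 Infinite Variance

**Corollary 12.** *Let the clean rewards be independent and real-valued, with $\mathbb E|X_i-\mu_i|^p\le1$ for some $p\in(1,2]$. Let $\mathbb Q$ be any law on $\mathbb R^K$. There is a number $B'$, depending only on $\Delta$ and $p$, such that for $b\ge B'$ and $\delta m\ge B'$,*

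$$K+K^2/m^2\ \lesssim\ T^*\ \lesssim\ K+(K/m)^2\log^3(K/m),\qquad T^*_{\rm na}\gtrsim K^2/m .$$

*The implied constants depend only on $\Delta,p,\delta,b$. The same holds for independent 1-sub-Gaussian rewards.*

### 4.2 Agents Who See Their Assignment

Suppose that each round is one agent's report, and that a dishonest agent may choose the report after seeing the set $A$. The outliers then need not come from a single law $\mathbb Q$, and the exponent 2 is lost.

**Proposition 13.** *Against such an adversary, even under Assumption 2, $T^*\ge\frac23\big(K/(bm)\big)^{\lfloor L\rfloor+1}$.*

Both extensions are proved in Appendix C.

## 5 Conclusion

When whole rounds are contaminated by a fixed law and the clean covariance is bounded, a large constant number of pulls per round lets us discover effects below the contamination barrier. For $m$ above a constant, the cost has order $K+K^2/m^2$ up to logarithms, and adaptive sampling can save a polynomial factor.

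These are results about rates, and our constants are too large for direct use. We have not shown that the exponential size of $B$ or the factor $\log^3$ is necessary. We also leave open the optimal one-time cost for $b$ between $CL$ and $B$.

## Appendix A: Proofs for Section 2

Let $\tilde\mu$ and $\Sigma$ be the mean and covariance of $(X_j)_{j\in J}$ under $\tilde{\mathbb P}$. Put $\beta=\tilde\mu-\mu$ on $J$, and $\varepsilon'=\varepsilon/(1-\varepsilon)\le1/6$.

The means of the two components of (1) differ by $\beta/\varepsilon$. The law of total variance gives $z^\top\Sigma z\ge\varepsilon(1-\varepsilon)\langle z,\beta/\varepsilon\rangle^2$. Hence, for all $z\in\mathbb R^J$,

$$\langle z,\beta\rangle^2\le\varepsilon'z^\top\Sigma z\le\tfrac16z^\top Mz. \tag{7}$$

### Proof of Lemma 3

Let $g\in\mathbb R^J$ minimize

$$\tfrac12g^\top\Sigma g-\langle g,\beta\rangle+\gamma\|g\|_1 .$$

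By (7) the objective is at least $\gamma\|g\|_1-\varepsilon'/2$, so a minimizer exists. Write $s^2=g^\top\Sigma g$. The optimality conditions and (7) give

$$\|\beta-\Sigma g\|_\infty\le\gamma,\qquad s^2+\gamma\|g\|_1=\langle g,\beta\rangle\le s\sqrt{\varepsilon'}.$$

Therefore $s^2\le\varepsilon'$ and $\gamma\|g\|_1\le\varepsilon'/4\le0.3\varepsilon$.

Define $a$ by $\langle a,X\rangle=1-\sum_{j\in J}g_j(X_j-\tilde\mu_j)$. Since $\Lambda\ge64$, we have $\|a\|_1\le1+0.6\Lambda\le\Lambda$. The second moment is $1+s^2\le7/6$. Finally, for $j\in J$,

$$\tilde{\mathbb E}[\langle a,X\rangle X_j]-\mu_j=\beta_j-(\Sigma g)_j ,$$

which has absolute value at most $\gamma$. ∎

### Proof of Lemma 4

Write $\|\cdot\|=\|\cdot\|_{(r)}$ and $|z|_G^2=z^\top Gz$, and let $e_j$ be the coordinate vectors. For $l\ge1$, let $u_{j,l}$ attain

$$\phi_{j,l}=\min_u\ \tfrac12|e_j-u|_G^2+2^{-l}\|u\| .$$

Taking $u=0$ shows that $0\le\phi_{j,l}\le1/2$. In particular $\|u_{j,l}\|\le2^{l-1}$.

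Using $u_{j,l}$ as a candidate at level $l+1$ gives $\phi_{j,l+1}\le\phi_{j,l}-2^{-l-1}\|u_{j,l}\|$. Summing over $l$ yields

$$\sum_{l=1}^n2^{-l}\|u_{j,l}\|\le1. \tag{8}$$

Perturbing $u_{j,l}$ in the directions $\pm y$ shows that

$$|(e_j-u_{j,l})^\top Gy|\le2^{-l}\|y\|\qquad\text{for all }y. \tag{9}$$

Fix $v$ with $\|v\|\le1$, and let $z_l=\sum_jv_j(e_j-u_{j,l})=v-\sum_jv_ju_{j,l}$. Apply (9) with $y=z_l$, and use $\|v\|_1\le1$ and the triangle inequality:

$$|z_l|_G^2=\sum_jv_j(e_j-u_{j,l})^\top Gz_l\le2^{-l}\|z_l\|\le2^{-l}\Big(1+\sum_j|v_j|\,\|u_{j,l}\|\Big).$$

By (8), $\sum_{l\le n}|z_l|_G^2\le2$.

Set $u_j=n^{-1}\sum_{l\le n}u_{j,l}$. These vectors do not depend on $v$, and $\|u_j\|\le2^{n-1}$. Since $z=n^{-1}\sum_lz_l$, convexity gives $|z|_G^2\le2/n$. ∎

### Proof of Proposition 5

Condition on $\hat M$. We have $\|u_j\|_1^2\le4^{n-1}$ and $\|u_j\|_2^2\le\|u_j\|_1\|u_j\|_\infty\le4^{n-1}/r$. In a clean round, $Z_h(u_j)$ therefore has mean $\langle u_j,\mu\rangle$ and variance at most

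$$\|u_j\|_1^2/h+\kappa\|u_j\|_2^2\le2\cdot4^{n-1}/h\le\gamma^2/128 .$$

By Chebyshev's inequality, a round is clean and gives a value within $\gamma/4$ of $\langle u_j,\mu\rangle$ with probability at least $\frac67\cdot\frac78=\frac34$. Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$,

$$|y_j-\langle u_j,\mu\rangle|\le\gamma/4\qquad\text{for all }j\in J.$$

Since $M_{0j}=\tilde\mu_j$, on this event (5) gives

$$\big|\theta_j-\mu_j-\langle e_j-u_j,\beta\rangle\big|\le\gamma/4+2^n\zeta\le\gamma/2 .$$

Take $\|v\|_{(r)}\le1$ and let $z$ be as in Lemma 4. Then $|\langle v,\theta-\mu\rangle|\le|\langle z,\beta\rangle|+\gamma/2$. Since $\|z\|_1\le2^n$,

$$z^\top Mz\le2/n+4^n\zeta\le\tfrac32\gamma^2 .$$

By (7), $|\langle z,\beta\rangle|\le\gamma/2$, so $\theta$ is $r$-accurate. Each round uses at most $h$ pulls, which gives the stated cost. ∎

### Proof of Proposition 6

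Let $H=7\Lambda$ and $d=\lceil11H\rceil$, so that $r\ge8H^2$ and $d\le b$. Let $\sigma_l$ be the $l$-th elementary symmetric polynomial, and define

$$F(z)=\mathrm{Im}\sum_{l\le d}\mathrm i^l\sigma_l(z)=\sigma_1(z)-\sigma_3(z)+\cdots .$$

For $\theta\in[-1,1]^J$ and $\|v\|_{(r)}\le H$, put $z_j=v_j(X_j-\theta_j)$ and $\Phi(\theta,v)=\tilde{\mathbb E}F(z)$.

*Boundedness.* For every reward vector, $\|z\|_1\le2H$ and $\|z\|_2^2\le4H^2/r\le1/2$. Hence $|\prod_j(1+\mathrm iz_j)|\le e^{1/4}$. The terms of this product with degree above $d$ contribute at most $\sum_{l>d}(2H)^l/l!\le2^{-d}$. Thus $|F(z)|\le3/2$.

*Estimation.* As a polynomial in $X$, $F(z)$ is multilinear of degree at most $d$. Its coefficients have absolute sum at most $\prod_j(1+2|v_j|)\le e^{2H}$. Estimate each of the at most $(N+1)^d$ multilinear moments to within $\varepsilon e^{-2H}/4$, with total failure probability at most $\eta$. By Hoeffding's inequality this takes at most $(N/(\eta\Delta))^{CL}$ pulls. It gives an estimate $\hat\Phi$ with $\sup|\hat\Phi-\Phi|\le\varepsilon/4$.

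Return any $\theta$ with $\sup_v\hat\Phi(\theta,v)\le7\varepsilon/4$, or $\theta=0$ if there is none.

*Accuracy.* Independence and multilinearity give $\mathbb E_{\mathbb P}F(z)=F(\bar z)$, where $\bar z_j=v_j(\mu_j-\theta_j)$. In particular $\Phi(\mu,v)\le3\varepsilon/2$, so $\mu$ meets the criterion. The returned $\theta$ therefore satisfies $\sup_v\Phi(\theta,v)\le2\varepsilon$.

Suppose that $\theta$ is not $r$-accurate. Aligning the signs of a violating vector and rescaling it gives a $v$ with $\|v\|_{(r)}\le H$, all $\bar z_j\ge0$, and $t:=\sum_j\bar z_j=7\varepsilon\le1$. Since $0\le\sigma_l(\bar z)\le t^l/l!$,

$$F(\bar z)\ge t-(\sinh t-t)\ge0.8t .$$

It follows that $\Phi(\theta,v)\ge\frac67\cdot5.6\varepsilon-1.5\varepsilon>2\varepsilon$, a contradiction. ∎

### Proof of Proposition 7

Both calibration methods have $\zeta\le\gamma^2$ and $r\ge\Lambda^2$. Also $N\ge r$, by (6) and $2r\le\eta m$. With probability at least $1-2\eta$, the bound in (3) holds and $\theta$ is $r$-accurate. Assume both.

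**The weight is accurate on the seed set.** The $r$ largest values of $|\theta_j-\mu_j|$ sum to at most $r\gamma$, and so all the others are at most $\gamma$. Hence

$$\sum_{j\in J}(|\theta_j-\mu_j|-\gamma)_+\le r\gamma. \tag{10}$$

For $\|a\|_1\le\Lambda$, replacing $M$ by $\hat M$ changes $(Ma)_j$ by at most $\zeta\Lambda\le\gamma$. It changes $a^\top Ma$ by at most $\zeta\Lambda^2\le1/49$.

The vector of Lemma 3 is therefore feasible in Step 2, and by (10) its objective is at most $r\gamma$. The objective of $\hat a$ is no larger. Moreover,

$$\mathrm{err}_j(\hat a)\le|(\hat M\hat a)_j-\theta_j|+\gamma+|\theta_j-\mu_j| .$$

Together with (10), this gives $\sum_{j\in J}(\mathrm{err}_j(\hat a)-5\gamma)_+\le2r\gamma$. So at most $2r$ seed arms have $\mathrm{err}_j(\hat a)>6\gamma$. We also have $\tilde{\mathbb E}\langle\hat a,X\rangle^2\le3$.

**The weight is accurate on almost all arms.** Call $i\in[K]$ *bad* if $\mathrm{err}_i(\hat a)>8\gamma=\Delta/4$. We claim that at most $\alpha K=\eta m$ arms are bad, except on a further event of probability at most $\eta$. If $N=K$, this follows from $2r\le\eta m$. Suppose that $N=N_0<K$.

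Let $\mathcal A$ be the set of averages of $k$ vectors from $\{\pm\Lambda e_j:j\in J\cup\{0\}\}$, with repetition allowed. The vector $\hat a$ is a convex combination of these vectors. Averaging $k$ independent draws from that combination shows that some $a'\in\mathcal A$ satisfies

$$\tilde{\mathbb E}\langle a'-\hat a,X\rangle^2\le\Lambda^2/k\le\gamma^2 .$$

Thus $|\mathrm{err}_i(a')-\mathrm{err}_i(\hat a)|\le\gamma$ for every $i\in[K]$. The set $\mathcal B(a')=\{i:\mathrm{err}_i(a')>7\gamma\}$ contains every bad arm and at most $2r$ seed arms. It suffices to bound the probability that some $a'\in\mathcal A$ has

$$|\mathcal B(a')|>\alpha K\qquad\text{and}\qquad|\mathcal B(a')\cap J|\le2r .$$

List $J$ in random order. An element of $\mathcal A$ is specified by $k$ signed positions, with position 0 standing for the constant coordinate. There are $(2N+2)^k$ specifications. Fix one and condition on the arms at its positions. This determines $\mathcal B(a')$.

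By (6), $k\le N/2$ and $k\le\alpha K/2$. If $|\mathcal B(a')|>\alpha K$, the number of remaining seed arms in $\mathcal B(a')$ is hypergeometric with mean at least $\alpha N/4$. Chernoff's bound holds for sampling without replacement (Hoeffding 1963, Theorem 4). So this number is at most $2r\le\alpha N/8$ with probability at most $e^{-\alpha N/32}$. By (6), $(2N+2)^ke^{-\alpha N/32}\le\eta$, which proves the claim.

**Screening.** Condition on Steps 1 and 2 having succeeded, an event of probability at least $1-3\eta$. By (2), the score of arm $i$ has mean $\tilde{\mathbb E}[\langle\hat a,X\rangle X_i]$ and second moment at most $V$. If $i$ is not bad, this mean is at most $\Delta/4$ when $\mu_i\le0$, and at least $3\Delta/4$ when $\mu_i\ge\Delta$.

Within a stage, the scores of one arm are independent. Use blocks of $\lceil64V/\Delta^2\rceil$ scores. By Chebyshev's inequality, a block mean errs by $\Delta/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median at stage $s$ does so with probability at most $\eta4^{-s}$.

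*False discoveries.* A set returned at stage $s$ has size at least $K2^{-s}\ge m/4$. Bad arms therefore contribute at most $4\eta$ to the false discovery proportion. The expected number of other nulls that pass stage $s$ is at most $K\eta4^{-s}$. Including the failure event,

$$\mathrm{FDR}\le3\eta+4\eta+\sum_{s\ge1}\frac{K\eta4^{-s}}{K2^{-s}}=8\eta=\delta .$$

*True discoveries.* Let $W$ count the arms of $\mathcal G$ that are bad or are ever discarded. Then $\mathbb EW\le\eta m+\eta|\mathcal G|/3\le2\eta|\mathcal G|$.

If $W\le|\mathcal G|/2$, at least $m/2$ arms stay active. The threshold at the last stage is at most $m/2$, so the algorithm returns an active set and misses at most $W$ arms of $\mathcal G$. In every case it therefore misses at most $2W$ of them. The expected missed fraction is at most $3\eta+4\eta\le\delta$.

*Cost.* Stage $s$ starts with at most $K2^{1-s}$ active arms. Since $b_1\le r\le m\le4K2^{-s}$, collecting one score for each of them costs at most $2K2^{1-s}+b_1\le8K2^{-s}$ pulls. Summing over the stages gives $CKV\Delta^{-2}\log(1/\delta)$ on every run. Finally, $V\le C(1+L^2/b)$. ∎

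## Appendix B: Proofs of Theorems 8 and 10

### Upper bounds

For Theorem 8, use proxy-based calibration and set $B=32h$, with $h$ as in (4). Then $\delta m\ge\kappa B$ implies $2r\le\eta m$, and $b\ge B$ implies $b\ge L^2$. By (6), $N\le C_{\Delta,\kappa}\alpha^{-1}\log(1/\alpha)$. Since $\eta\ge\alpha$, (3) and Proposition 5 bound the cost of Step 1 by $C_{\Delta,\kappa}\alpha^{-2}\log^3(1/\alpha)$. Proposition 7 gives the result.

For Theorem 10, use moment-based calibration. The conditions $b\ge CL$ and $\delta m\ge CL^2$ give the hypotheses of Propositions 6 and 7. Here $N\le(K/(\delta m\Delta))^C$, so Step 1 costs at most $(K/(\delta m\Delta))^{CL}$. Proposition 7 again gives the result.

### A family of hard instances

In each round, draw a hidden variable

$$\xi=\begin{cases}\Delta&\text{with probability }1-\varepsilon\quad\text{(a clean round)},\\ \Delta-\Delta/\varepsilon&\text{with probability }\varepsilon.\end{cases}$$

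Then $\mathbb E\xi=0$ and $|\xi|\le1/2$. For $U\subseteq[K]$, define $\tilde{\mathbb P}_U$ as follows. Given $\xi$, the rewards are independent signs, with mean $\xi$ on $U$ and mean 0 elsewhere.

This instance satisfies Assumption 2, with clean means $\Delta$ on $U$ and 0 elsewhere. Each arm taken alone is a uniform sign.

Fix an algorithm that is FDR-$\delta$ and TPR-$\delta,T$. Sums over $A$ below run over the rounds completed within $T$ pulls, so $\sum_A|A|\le T$.

### The term $K^2/(bm^2)$

Let $U$ be uniform of size $m$. Under $\tilde{\mathbb P}_\emptyset$, FDR control gives $\Pr(\mathcal S_T\ne\emptyset)\le\delta$. Under $\tilde{\mathbb P}_U$ this probability is at least $1-\delta$.

A round with $|A\cap U|\le1$ has the same law in both instances. Couple the two runs so that they agree until some round has $|A\cap U|\ge2$. The run under $\tilde{\mathbb P}_\emptyset$ is independent of $U$, so

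$$\frac23\le1-2\delta\le\mathbb E\sum_A\binom{|A|}2\frac{m^2}{K^2}\le\frac{Tbm^2}{2K^2}. \tag{11}$$

Hence $T\ge K^2/(bm^2)$.

### The cost per arm and non-adaptive designs

Now let $U$ be uniform of size $m-1$, and let $i$ be uniform outside $U$. Under $\tilde{\mathbb P}_{U\cup\{i\}}$, the averaged probability that $i\in\mathcal S_T$ is at least $1-\delta$. Under $\tilde{\mathbb P}_U$ it is at most $2\delta$, because $\mathbb E|\mathcal S_T\cap\mathcal H_0|\le\delta K$ and there are at least $K/2$ nulls.

By data processing and convexity, the average Kullback–Leibler divergence of the run under $\tilde{\mathbb P}_U$ with respect to the run under $\tilde{\mathbb P}_{U\cup\{i\}}$ is at least

$$(1-2\delta)\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$

A round contributes to this divergence only if $i\in A$. The other coordinates have the same law in both instances. Given them, $X_i$ has mean 0 under $\tilde{\mathbb P}_U$ and mean $\hat\xi=\mathbb E[\xi\mid X_{A\cap U}]$ under $\tilde{\mathbb P}_{U\cup\{i\}}$. With $j=|A\cap U|$, the contribution is

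$$\mathbb E\big[-\tfrac12\log(1-\hat\xi^2)\big]\le\mathbb E\hat\xi^2=:I_j .$$

Given $U$, the run under $\tilde{\mathbb P}_U$ is independent of $i$. The chain rule therefore gives

$$\frac14\log\frac1\delta\le\frac2K\,\mathbb E\sum_A|A|\,I_{|A\cap U|}. \tag{12}$$

Since $I_0=0$ and $I_j\le1$, we have $I_j\le j$. For a sharper bound, let $p$ and $q$ be the laws of $j$ independent signs with means $\Delta$ and $\Delta-\Delta/\varepsilon$. Then

$$\hat\xi=\frac{(1-\varepsilon)\Delta(p-q)}{(1-\varepsilon)p+\varepsilon q}.$$

For $j\le L^2$, it follows that

$$I_j\le\Delta^2\chi^2(q\,\|\,p)\le\Delta^2\big[(1+2/L^2)^j-1\big]\le7j\Delta^2/L^2. \tag{13}$$

There are three consequences.

- The argument for (12) also applies to the uncontaminated family $\xi\equiv\Delta$, where $I_j=\Delta^2$. It gives $T\ge cK\Delta^{-2}\log(1/\delta)$.
- If $b\le L^2$, then (12) and (13) give $T\ge cKL^2(b\Delta^2)^{-1}\log(1/\delta)$. With the previous bound, this proves $T\ge cK\Psi$ for every $b$.
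- In a non-adaptive design the sets $A$ are independent of $U$, so $\mathbb E\big[|A\cap U|\,\big|\,A\big]\le bm/K$. Using $I_j\le j$ in (12) gives $T\ge cK^2(bm)^{-1}\log(1/\delta)$. For $b\le L^2$, using (13) gives $T\ge c(K/m)K\Psi$.

### Impossibility

Suppose that $b\le L$. Let $f$ be a polynomial of degree at most $b$ with $|f|\le1$ on $[-1,1]$. Bernstein's inequality $|f'(x)|\le b/\sqrt{1-x^2}$ gives $|f(\Delta)-f(0)|\le2b\Delta\le2\varepsilon$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of norm at most $2\varepsilon$, with $\int f\,d\nu=f(\Delta)-f(0)$ for all polynomials of degree at most $b$. Its total mass is zero, so its positive and negative parts $\nu_\pm$ have equal mass, at most $\varepsilon$.

Add a unit atom at $\Delta$ to $\nu_-$, and a unit atom at 0 to $\nu_+$. The two measures have equal moments up to order $b$. Multiply both by $1-\varepsilon$, and complete them to probability laws by adding the same mass at 0.

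Use these as the laws of $\xi$, with $|U|=m$. We obtain two instances in which every possible round has the same law. One has $m$ clean means equal to $\Delta$, and the other has only nulls. Hence $T^*=\infty$.

Now suppose that $\delta m\le L^2/2$, and let $j=\lfloor2\delta m\rfloor+1\le\min\{m,2L^2\}$. Let $\mathbb P$ be the law of independent signs with $m$ means equal to $\Delta$ and the rest 0. Obtain $\mathbb P'$ by resetting to 0 the means of a set $D$ of $j$ positive arms.

Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb P')\le\Delta\sqrt{j/2}\le\varepsilon$. So $(1-\varepsilon)\max(\mathbb P,\mathbb P')$ has mass at most 1, and any probability law above it is a contamination of both.

Under that law, power for $\mathbb P$ forces $\mathbb E|\mathcal S_T\cap D|\ge j-\delta m$. For $\mathbb P'$ there are only $m-j$ positive arms, so the false discovery proportion is at least $|\mathcal S_T\cap D|/m$. The FDR is then at least $j/m-\delta>\delta$. Again $T^*=\infty$. ∎

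## Appendix C: Proofs for Section 4

### Proof of Corollary 12

Let $R=2(4/\Delta)^{1/(p-1)}$. Replace each observed reward $x$ by $(x-\Delta/2)/R$, clipped to $[-1,1]$. This preserves independence and the form (1).

If $\mu_i\in\{0,\Delta\}$, clipping $X_i-\Delta/2$ at $\pm R$ changes its clean mean by at most

$$\mathbb E(|X_i-\mu_i|-R/2)_+\le(R/2)^{1-p}=\Delta/4 .$$

The transformation is nondecreasing. Shifting $X_i$ to have mean 0 or $\Delta$ therefore shows that nulls remain nulls, and that means of at least $\Delta$ become means of at least $\Delta/(4R)$. The upper bound follows from Theorem 8 with this gap.

The clean rewards in Appendix B are signs. They have $p$-th central moment at most 1 and are 1-sub-Gaussian, so the lower bounds apply to both classes. A 1-sub-Gaussian reward has variance at most 1, which gives the upper bound for that class. ∎

### Proof of Proposition 13

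Let the clean rewards be independent signs, with mean $\Delta$ on a uniform set $U$ of size $m$ and mean 0 elsewhere. If $j=|A\cap U|\le L$, then

$$(1-\varepsilon)(1+\Delta)^j\le(1-\varepsilon)e^{\varepsilon}\le1 .$$

So the uniform law on $\{\pm1\}^A$ dominates $1-\varepsilon$ times the clean law. An adversary who sees $A$ can therefore make the round exactly uniform.

A fixed set of at most $b$ arms meets $U$ in more than $L$ arms with probability at most $(bm/K)^{\lfloor L\rfloor+1}$. There are at most $T$ rounds, so the coupling used in (11) gives $2/3\le T(bm/K)^{\lfloor L\rfloor+1}$. ∎
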